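\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\vol}{vol}

\title{A transference principle and sharp discrepancy bounds\\ for uniformly ergodic Markov chain quasi-Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov chain can be run with a deterministic driver sequence in place of random numbers. For uniformly ergodic chains, Dick, Rudolf and Zhu proved that some driver sequence of length $n$ gives discrepancy $\mathcal{O}(\sqrt{(\log m)/n})+\delta$, where $m$ is the size of a $\delta$-cover of the test sets. We determine the optimal form of this theorem. If $\tau$ is the mixing time, one can achieve $C\sqrt{(\tau/n)\log(1+m\tau/n)}+\delta$ with an absolute constant $C$, and this is sharp in $n$, $m$ and $\tau$ simultaneously. The bound follows from a transference principle for arbitrary test sets, which compares $n$ steps of the chain with $n/\tau$ freely chosen points. No factor is lost at rates $n^{-\gamma}$ with $0<\gamma<1$. At the rate $n^{-1}$ one logarithm is lost, and we show that this is unavoidable. For $\delta$-covers of size $\mathcal{O}(\delta^{-\kappa})$ we find the exact worst-case order $(n/\tau)^{-1/2-1/(2\kappa+2)}$.
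\end{abstract}

\noindent\emph{MSC:} Primary 60J22, 65C40, 11K38; secondary 65C05, 60J05.\\
\emph{Keywords:} Markov chain quasi-Monte Carlo, uniform ergodicity, discrepancy theory, partial colouring.

\section{Introduction}

Markov chain Monte Carlo approximates a probability measure $\pi$ by the empirical distribution of a trajectory $x_i=\varphi(x_{i-1};u_i)$, $1\le i\le n$. Here $\varphi$ is an update function of a chain with stationary distribution $\pi$, and the $u_i$ are independent and uniform on $[0,1]^s$. In Markov chain quasi-Monte Carlo the driver sequence $u_1,\dots,u_n$ is deterministic. The method was developed by Owen and Tribble \cite{OT} and by Chen, Dick and Owen \cite{CDO}; see \cite{Ow} for a recent survey. A basic question is how small the discrepancy of the trajectory can be made. The points cannot be placed freely, since each must be reachable from its predecessor.

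The first general answer is due to Dick, Rudolf and Zhu \cite[Theorem~2]{DRZ}. Suppose that after $j$ steps the chain is within $M\alpha^j$ of $\pi$ in total variation, and that $\Gamma_\delta$ is a $\delta$-cover of a family $\A$ of test sets. They proved that some driver sequence yields points $P_n$ with discrepancy
\begin{equation}\label{eq:old}
D^*_{\A,\pi}(P_n)\le \frac{8M}{1-\alpha}\sqrt{\frac{\log|\Gamma_\delta|}{n}}+\delta .
\end{equation}
Dick and Rudolf \cite{DR} obtained a bound of the same type for reversible chains with a spectral gap. With the concentration inequalities of Paulin \cite{Pa}, the factor $M/(1-\alpha)$ can be replaced by a multiple of the square root of the mixing time. All these estimates describe a typical random driver sequence. Faster rates are known under further assumptions. If every state can be reached from every other in one step, anchored boxes admit a rate close to $n^{-1}$ \cite[Section~6]{DR}. On a finite state space rotor walks give the rate $n^{-1}$, with a constant depending on the transition graph \cite{HP}.

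We keep the assumptions of \eqref{eq:old}, with an arbitrary update function and starting point. Let $\tau$ be the least $t\in\NN$ with $M\alpha^t\le1/4$, and put $N=n/(2\tau)$. Let $e(k,\Gamma)$ be the discrepancy on $\Gamma$ that $k$ freely chosen points of the support can achieve for every finitely supported target. Our main result, Theorem~\ref{thm:main}, provides a driver sequence with
\begin{equation}\label{eq:main}
D^*_{\A,\pi}(P_n)\le C\sum_{j\ge0:\ 2^j\le|\Gamma_\delta|}\frac{2^j\,e(2^j,\Gamma_\delta)}{N+2^j}+\delta,
\end{equation}
where $C$ is absolute. Together with Spencer's theorem \cite{Sp} this gives
\begin{equation}\label{eq:new}
D^*_{\A,\pi}(P_n)\le C\sqrt{\frac1N\log\Big(1+\frac{|\Gamma_\delta|}{N}\Big)}+\delta .
\end{equation}
For $N\ge|\Gamma_\delta|$ the first term has order $\tau\sqrt{|\Gamma_\delta|}/n$, with no logarithmic factor and no dependence on the state space. For all $\alpha$, $n$, $M\ge2$ and $|\Gamma_\delta|\ge2$, we prove that this term, truncated at $1$, is optimal up to an absolute constant.

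By \eqref{eq:main}, any rate $k^{-\gamma}$ with $0<\gamma<1$ for freely chosen points becomes the rate $N^{-\gamma}$ for every uniformly ergodic chain. For $\gamma=1$ a factor $\log N$ appears. It is necessary: we construct a chain on the real line whose best trajectories have Kolmogorov distance of exact order $(\log n)/n$ from $\pi$. Finally, in the case $|\Gamma_\delta|=\mathcal{O}(\delta^{-\kappa})$ singled out in \cite{DRZ}, we improve the rate $\sqrt{(\log n)/n}$ to the optimal order $N^{-1/2-1/(2\kappa+2)}$. As in \cite{DRZ}, these are existence results. The driver sequence depends on the chain, the starting point and $n$, and we do not give an efficient construction.

The proofs use Nummelin's splitting \cite{Nu} and the partial colouring method of Beck \cite{Be81} and Spencer \cite{Sp}, in a form due to Reis and Rothvoss \cite{RR}. To pass from points to measures we adapt the volume and convexity arguments of Lov\'asz, Spencer and Vesztergombi \cite{LSV} and of Dadush, Nikolov, Talwar and Tomczak-Jaegermann \cite{DNTT}. Choosing one vector from each of several given sets so as to control their sum is the subject of \cite{BG,AB}. For a Markov chain the sets are not given in advance, because each choice determines the next set. We deal with this by building many pieces of the trajectory at once and advancing a piece only when a partial colouring has decided its next step. One linear constraint forces the number of unfinished pieces to decay geometrically.

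Section~\ref{sec:back} contains the definitions and the results we quote. Section~\ref{sec:round} turns partial colourings into driver sequences. In Section~\ref{sec:exist} we prove the upper bounds and their optimality. Three auxiliary lemmas are proved in the appendix.

\section{Background and notation}\label{sec:back}

The state space $G\subseteq\R^d$ is a Borel set with Borel $\sigma$-algebra $\mathcal{B}(G)$. We write $\eps_x$ for the unit mass at $x$ and $|v|$ for the variation measure of a signed measure $v$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

\subsection{Discrepancy}

For $\Gamma\subseteq\mathcal{B}(G)$ let $\|v\|_\Gamma=\sup_{A\in\Gamma}|v(A)|$. The discrepancy of a multiset $P_n=\{x_1,\dots,x_n\}$ with respect to the test sets $\A\subseteq\mathcal{B}(G)$ is
\[
D^*_{\A,\pi}(P_n)=\Big\|\frac1n\sum_{i=1}^n\eps_{x_i}-\pi\Big\|_{\A}.
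\]
A finite family $\Gamma_\delta\subseteq\mathcal{B}(G)$ is a \emph{$\delta$-cover} of $\A$ if each $A\in\A$ satisfies $A^-\subseteq A\subseteq A^+$ for some $A^\pm\in\Gamma_\delta$ with $\pi(A^+\setminus A^-)\le\delta$. Comparing $A$ with $A^\pm$ gives
\begin{equation}\label{eq:cover}
D^*_{\A,\pi}(P_n)\le D^*_{\Gamma_\delta,\pi}(P_n)+\delta .
\end{equation}

\begin{definition}[Error of direct simulation]
For $k\in\NN$ and $\Gamma\subseteq\mathcal{B}(G)$ let
\[
e(k,\Gamma)=\sup_\mu\ \min_{y_1,\dots,y_k\in\operatorname{supp}\mu}D^*_{\Gamma,\mu}(\{y_1,\dots,y_k\}),
\]
where $\mu$ runs over the finitely supported probability measures on $G$.
\end{definition}

Repeating each point shows that $e(2k,\Gamma)\le e(k,\Gamma)$. If $\Gamma$ contains a set other than $\emptyset$ and $G$, a two-point measure shows that $e(k,\Gamma)\ge1/(2k)$. Upper bounds come from the combinatorial discrepancy
\[
\disc(p,\Gamma)=\max_{Y\subseteq G,\ |Y|\le p}\ \min_{\chi\colon Y\to\{-1,1\}}\Big\|\sum_{y\in Y}\chi(y)\eps_y\Big\|_\Gamma
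\]
through the classical halving argument \cite{LSV,Ma99}, which we recall in Appendix~\ref{app:half}.

\begin{lemma}\label{lem:half}
We have $k\,e(k,\Gamma)\le2\sum_{j\ge1}2^{-j}\disc(2^jk,\Gamma\cup\{G\})$.
\end{lemma}

\subsection{Markov chains}

Let $K$ be a transition kernel on $G$ with stationary distribution $\pi$. A measurable map $\varphi\colon G\times[0,1]^s\to G$ is an \emph{update function} for $K$ if, for every $x$ and uniform $U$, the point $\varphi(x;U)$ has law $K(x,\cdot)$. We write $\varphi_i(x;u_1,\dots,u_i)$ for the state after $i$ updates. A starting point $x_0$ and a driver sequence $u_1,\dots,u_n$ determine $P_n=\{x_1,\dots,x_n\}$ by $x_i=\varphi_i(x_0;u_1,\dots,u_i)$.

The kernel is \emph{uniformly ergodic with $(\alpha,M)$}, where $0\le\alpha<1$ and $M>0$, if $\|K^j(x,\cdot)-\pi\|_{\mathcal{B}(G)}\le M\alpha^j$ for all $x\in G$ and $j\in\NN$. We assume this throughout and put
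\[
\tau=\min\{t\in\NN: M\alpha^t\le1/4\},\qquad \ell=2\tau,\qquad N=n/\ell .
\]
For $M\ge1$ we have $\tau\le1+\log(4M)/(1-\alpha)$. The upper bounds use only the inequality $\sup_x\|K^\tau(x,\cdot)-\pi\|_{\mathcal{B}(G)}\le1/4$, so they also hold with $\tau$ equal to the mixing time of $K$.

It is known that a minorization holds on the scale of the mixing time, compare \cite{ALW}. Appendix~\ref{app:minor} proves the following version.

\begin{lemma}\label{lem:minor}
There are a probability measure $\nu$ and a transition kernel $R$ such that $K^\ell(x,\cdot)=\frac12\nu+\frac12R(x,\cdot)$ for all $x\in G$.
\end{lemma}

\subsection{Partial colourings}

A \emph{partial colouring} is a vector $z\in[-1,1]^k$ with at least $k/2$ coordinates in $\{-1,1\}$. Let $\mathcal{N}_k$ be the standard Gaussian measure on $\R^k$. The next result is a special case of \cite[Theorem~6]{RR}.

\begin{proposition}[Reis and Rothvoss]\label{prop:RR}
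Let $B\subseteq\R^k$ be closed, convex and symmetric with $\mathcal{N}_k(B)\ge\exp(-3k)$, and let $H$ be a subspace of dimension at least $3k/4$. Then $CB\cap H$ contains a partial colouring.
\end{proposition}

By the \v{S}id\'ak--Khatri inequality, see \cite[Lemmas~11 and~12]{RR}, finitely many vectors $t_i\in\R^k$ and numbers $\lambda_i>0$ satisfy
\begin{equation}\label{eq:sidak}
\mathcal{N}_k\{z:|\langle z,t_i\rangle|\le\lambda_i\|t_i\|_2\text{ for all }i\}\ge\prod_i\big(1-\exp(-\lambda_i^2/2)\big).
\end{equation}
We also need the functional form of Busemann's theorem, due to Ball \cite{Ba}.

\begin{proposition}[Ball]\label{prop:ball}
Let $f\colon\R^p\to[0,\infty)$ be even and log-concave with $0<\int f<\infty$. Then $x\mapsto\big(\int_0^\infty f(tx)\,\rd t\big)^{-1}$ is a norm on $\R^p$.
\end{proposition}

\section{On partial colourings and driver sequences}\label{sec:round}

We build the driver sequence from blocks $u=(u_1,\dots,u_\ell)\in W=[0,1]^{\ell s}$. A block applied at $x$ has the normalized occupation measure
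\[
F(x;u)=\frac1\ell\sum_{i=1}^\ell\eps_{\varphi_i(x;u_1,\dots,u_i)} .
\]
The following lemma describes a random tour from $x$ to a prescribed point $y$. Each block ends the tour with probability $1/2$, and $h(x,y)$ is the expected occupation measure of the tour.

\begin{lemma}\label{lem:tour}
There are a measurable set of pairs $(x,y)\in G^2$, called admissible, probability kernels $Q(x,y;\rd u)$ and $\rho(x;\rd u)$ on $W$, and a measurable family $h(x,y)$ of measures of mass $2$ on $G$, with the following properties.
\begin{enumerate}[(i)]
\item For every $x$, the pair $(x,y)$ is admissible for $\nu$-almost all $y$.
\item If $(x,y)$ is admissible, then $\varphi_\ell(x;u)=y$ for $Q(x,y;\cdot)$-almost all $u$, and $(\varphi_\ell(x;u),y)$ is admissible for $\rho(x;\cdot)$-almost all $u$.
\item For all $x$ and $y$,
\[
h(x,y)=\frac12\int_W F(x;u)\,Q(x,y;\rd u)+\frac12\int_W\big[F(x;u)+h(\varphi_\ell(x;u),y)\big]\,\rho(x;\rd u).
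\]
\item $\iint h(x,y)\,\nu(\rd x)\,\nu(\rd y)=2\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U$ be uniform on $W$, and let $Q(x,y;\cdot)$ be its conditional law given $\varphi_\ell(x;U)=y$. It can be chosen jointly measurable in $(x,y)$ by the disintegration theorem for kernels \cite[Chapter~1]{Ka}. Let $Z$ be the set of pairs with $Q(x,y;\{u:\varphi_\ell(x;u)\ne y\})>0$. For every $x$, the section $\{y:(x,y)\in Z\}$ is null for $K^\ell(x,\cdot)$, hence for $\nu$ and for $R(x,\cdot)$. Put $\rho(x;\cdot)=\int Q(x,y;\cdot)\,R(x,\rd y)$. Under $\rho(x;\cdot)$ the point $\varphi_\ell(x;u)$ then has law $R(x,\cdot)$.

Call $(x,y)$ admissible if $\sum_{t\ge0}\int1_Z(x',y)\,R^t(x,\rd x')=0$. Fubini's theorem gives (i). The terms $t=0$ and $t\ge1$ give the two parts of (ii). Define
\[
f(x,y)=\frac12\int_W F(x;u)\,\big[Q(x,y;\rd u)+\rho(x;\rd u)\big],\qquad
h(x,y)=\sum_{t\ge0}2^{-t}\int f(x',y)\,R^t(x,\rd x').
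\]
Then $h$ has mass $2$ and satisfies (iii). By Lemma~\ref{lem:minor}, the measure $\frac12\int Q(x,y;\cdot)\,\nu(\rd y)+\frac12\rho(x;\cdot)$ is uniform on $W$. Therefore $\int f(x,y)\,\nu(\rd y)=\frac1\ell\sum_{i=1}^\ell K^i(x,\cdot)$. Iterating $\pi=\frac12\nu+\frac12\pi R$ gives $\sum_{t\ge0}2^{-t}\nu R^t=2\pi$, and (iv) follows by stationarity.
\end{proof}

Let $\mathcal{D}=\{16,32,64,\dots\}$. The construction uses only the following property of the test sets.

\begin{definition}[Balanced family]
Let $\eta\in\{1/2,1\}$, $g\colon\mathcal{D}\to[0,\infty)$ and $E>0$. A finite family $\Gamma\subseteq\mathcal{B}(G)$ is \emph{$(\eta,g,E)$-balanced} if the following holds for all $k\in\mathcal{D}$ and $0<w\le4$. Whenever signed measures $v_1,\dots,v_k$ and a finite measure $\Lambda$ satisfy
\begin{equation}\label{eq:hyp}
\max_i|v_i|(G)\le w,\qquad\sum_i|v_i|\le\Lambda,\qquad\|\Lambda-N\pi\|_\Gamma\le E,
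\end{equation}
there is a partial colouring $z$ with
\begin{equation}\label{eq:concl}
\sum_iz_iv_i(G)=0,\qquad\Big\|\sum_iz_iv_i\Big\|_\Gamma\le w^\eta g(k).
\end{equation}
\end{definition}

\begin{proposition}\label{prop:round}
There is an absolute constant $C_0$ with the following property. If $\Gamma$ is $(\eta,g,E)$-balanced and
\begin{equation}\label{eq:budget}
C_0\Big(1+\sum_{k\in\mathcal{D}}g(k)\min\{1,N/k\}^\eta\Big)\le E,
\end{equation}
then for every update function and every $x_0$ there is a driver sequence with $D^*_{\Gamma,\pi}(P_n)\le E/N$.
\end{proposition}

\begin{proof}
Taking $C_0\ge4$, we may assume that $q=\lfloor N/4\rfloor\ge1$.

\emph{Lotteries.} A \emph{lottery} is a finite set of options $o$ with weights $p_o>0$ of sum one, each option carrying a measure $\mu_o$ of mass between $1$ and $4$. Its \emph{mean} is $\sum_op_o\mu_o$. We shall specify lotteries by a distribution on a possibly infinite set of options, together with a null set of forbidden options. This is legitimate, because the expectation of a bounded random vector in a finite-dimensional space lies in the convex hull of its values on any set of full measure. So we can always pass to finitely many permitted options without changing the mean on $\Gamma\cup\{G\}$. We do this whenever a lottery is created.

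At each moment we hold a \emph{settled measure} and a number $r$ of open lotteries. Let $\Lambda$ be the settled measure plus the means of the open lotteries. To \emph{settle} a lottery with the option $o$ means to remove the lottery and add $\mu_o$ to the settled measure, with one exception in Stage~3. There are three stages. Each starts with settled measure zero and ends when no lottery is open. The rule for choosing the options is given afterwards. Put
\[
h_1(x)=\int h(x,y)\,\nu(\rd y),\qquad h_2(y)=\int h(x,y)\,\nu(\rd x).
\]

\emph{Stage 1.} Open $q$ lotteries whose options are points $y$ with law $\nu$, carrying $h_1(y)+h_2(y)$. Permit only those $y$ for which $(x,y)$ is admissible for $\nu$-almost all $x$. By Lemma~\ref{lem:tour}(i) and Fubini's theorem this excludes a null set. By Lemma~\ref{lem:tour}(iv), initially $\Lambda=4q\pi$ on $\Gamma\cup\{G\}$. Call the chosen options $y_2,y_4,\dots,y_{2q}$, and put $y_0=x_0$.

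\emph{Stage 2.} For $1\le i\le q$ open a lottery whose options are points $y$ with law $\nu$, carrying $h(y_{2i-2},y)+h(y,y_{2i})$. Permit only those $y$ for which both pairs are admissible. On $\Gamma\cup\{G\}$, the initial $\Lambda$ differs from the final $\Lambda$ of Stage~1 by $h_1(y_0)-h_1(y_{2q})$. Call the chosen options $y_1,y_3,\dots,y_{2q-1}$.

\emph{Stage 3.} The lottery of an admissible pair $(x,y)$ has two kinds of options. A \emph{final} block $u$ has distribution $\frac12Q(x,y;\rd u)$ and carries $F(x;u)$. A \emph{continuing} block $u$ has distribution $\frac12\rho(x;\rd u)$ and carries $F(x;u)+h(\varphi_\ell(x;u),y)$. We forbid the exceptional blocks in Lemma~\ref{lem:tour}(ii). The mean is $h(x,y)$ by Lemma~\ref{lem:tour}(iii). When such a lottery is settled with a continuing block, we add only $F(x;u)$ to the settled measure, and we open the lottery of $(\varphi_\ell(x;u),y)$ as its successor.

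We start with the lotteries of $(y_{j-1},y_j)$, $1\le j\le2q$. On $\Gamma\cup\{G\}$, the initial $\Lambda$ equals the final $\Lambda$ of Stage~2. The blocks chosen in the $j$th lottery and its successors drive the chain from $y_{j-1}$ to $y_j$. When the stage ends, they therefore concatenate to a driver sequence of some length $n'$, whose trajectory from $x_0$ satisfies
\begin{equation}\label{eq:path}
\Lambda=\frac1\ell\sum_{i=1}^{n'}\eps_{x_i}.
\end{equation}

\emph{Rounds.} In each stage we perform rounds as long as $r\ge128$. Let $\sigma$ be the total number of options in the open lotteries minus $r$. A round begins by repeating the following move while $\sigma>r/2$.

Let $k$ be the power of two with $4k\le\sigma<8k$. Then $k>r/16$, so $k\in\mathcal{D}$. Pairing options within each lottery gives at least $\sigma/2\ge2k$ disjoint pairs $(o,o')$, ordered so that $p_o\le p_{o'}$. The smaller weights have sum at most $r/2$. Hence there are $k$ pairs $(o_i,o_i')$ with $p_{o_i}\le\frac12\min\{1,r/k\}$. Put
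\[
v_i=p_{o_i}(\mu_{o_i'}-\mu_{o_i}),\qquad w=4\min\{1,r/k\}.
\]
The first two conditions in \eqref{eq:hyp} hold, and we verify the third below. Take $z$ as in \eqref{eq:concl}. Replacing $z$ by $-z$ if necessary, at least $k/4$ of its coordinates equal $1$. Replace the weights $p_{o_i}$ and $p_{o_i'}$ by $p_{o_i}-z_ip_{o_i}$ and $p_{o_i'}+z_ip_{o_i}$, which are nonnegative, and delete options of weight zero.

The move adds $\sum_iz_iv_i$ to $\Lambda$. It preserves $\Lambda(G)$ and changes $\Lambda$ by at most $4(r/k)^\eta g(k)$ in $\|\cdot\|_\Gamma$. It lowers $\sigma$ by at least $k/4$, so each $k$ is used at most $16$ times in a round.

Once $\sigma\le r/2$, at least $r/2$ lotteries have a single option. We settle these, which does not change $\Lambda$ on $\Gamma\cup\{G\}$, and the round ends. The other lotteries stay open with their current weights.

When $r<128$, we settle the remaining lotteries with arbitrary options, and any successors with final blocks. A new successor has a final block, since its mean has mass $2$ while continuing blocks carry mass $3$. These are fewer than $256$ forced choices, and each changes $\Lambda$ by at most $4$ on every set in $\Gamma\cup\{G\}$.

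\emph{The accumulated error.} Let $\Phi$ be the total mass of the means of the open lotteries. Then $r\le\Phi\le4r$, and $\Phi=4q\le N$ at the start of each stage. Moves preserve $\Phi$, and settling a lottery with a single option lowers it by at least $1$. A round thus lowers $\Phi$ by at least $r/2\ge\Phi/8$. In particular, each stage terminates.

A given $k$ is used only in rounds with $r<16k$, and in these rounds $\Phi\le\min\{64k,N\}$. Since $r\le\Phi$ and $\Phi$ decays geometrically, the moves of one stage that use $k$ change $\Lambda$ by at most
\[
64\,g(k)\sum_{t\ge0}\Big((7/8)^t\min\{64,N/k\}\Big)^\eta\le C\,g(k)\min\{1,N/k\}^\eta
\]
in total. The initial error, the passage from Stage~1 to Stage~2 and the forced choices contribute at most $C$. These estimates apply to every initial part of the procedure. If $C_0$ is large enough, induction on the number of moves and \eqref{eq:budget} give $\|\Lambda-N\pi\|_\Gamma\le E/2$ at all times. This verifies the third condition in \eqref{eq:hyp}.

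Only the forced choices change $\Lambda(G)$, so $|n'-n|\le C\ell$ by \eqref{eq:path}. Truncate the driver sequence, or extend it arbitrarily, to length $n$. For $C_0$ large enough we obtain
\[
N\,D^*_{\Gamma,\pi}(P_n)=\Big\|\frac1\ell\sum_{i=1}^n\eps_{x_i}-N\pi\Big\|_\Gamma\le E/2+C\le E.\qedhere
\]
\end{proof}

\section{On the existence of optimal driver sequences}\label{sec:exist}

\subsection{The rate of direct simulation}

The quantity $e(k,\Gamma)$ concerns points, whereas Proposition~\ref{prop:round} asks us to balance measures. The next lemma bridges this gap at the cost of a constant. The convexity step follows an idea of \cite{DNTT}.

\begin{lemma}\label{lem:vol}
Let $\Gamma$ be finite and contain a set other than $\emptyset$ and $G$. Let $k\ge4$, and let $v_1,\dots,v_k$ be signed measures with $|v_i|(G)\le1$. Then some partial colouring $z$ satisfies $\sum_iz_iv_i(G)=0$ and $\|\sum_iz_iv_i\|_\Gamma\le Ck\,e(k,\Gamma)$.
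\end{lemma}

\begin{proof}
Put $\Delta=k\,e(k,\Gamma)>0$. Fix $y_0\in G$, let $\psi(y)=(1_{y\in A}-1_{y_0\in A})_{A\in\Gamma}$, and let $V$ be the finite set $\{\pm\psi(y):y\in G\}$. For $a_1,\dots,a_k\in\R^\Gamma$ define
\[
B(a_1,\dots,a_k)=\Big\{z\in[-1,1]^k:\Big\|\sum_iz_ia_i\Big\|_\infty\le2\Delta\Big\}.
\]
We claim that
\begin{equation}\label{eq:vol}
\vol_kB(a_1,\dots,a_k)\ge4^{-k}\qquad\text{for all }a_1,\dots,a_k\in\operatorname{conv}V .
\end{equation}

First let all $a_i$ lie in $V$. Signs do not affect the volume, so let $a_i=\psi(y_i)$. For $t\in[0,1]^k$ apply the definition of $e(k,\Gamma)$ to the probability measure $\frac1k\sum_i\big(t_i\eps_{y_i}+(1-t_i)\eps_{y_0}\big)$. This gives nonnegative integers $j_1,\dots,j_k$ with sum at most $k$ such that $\|\sum_i(t_i-j_i)a_i\|_\infty\le\Delta$. There are $\binom{2k}{k}\le4^k$ such integer vectors, so one of them serves for all $t$ in a closed set $T\subseteq[0,1]^k$ of volume at least $4^{-k}$. For $t\in T$ we have $T-t\subseteq B(a_1,\dots,a_k)$, which proves \eqref{eq:vol} in this case.

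Next fix arbitrary $a_1,\dots,a_{k-1}$, and define on $\R^\Gamma\times\R$ the function
\[
f(x,t)=1_{|t|\le1}\,\vol_{k-1}\Big\{z\in[-1,1]^{k-1}:\Big\|x+\sum_{i<k}z_ia_i\Big\|_\infty\le2\Delta\Big\}.
\]
It is even, bounded, compactly supported and positive near the origin. It is log-concave by the Brunn--Minkowski inequality. Since $\vol_kB(a_1,\dots,a_k)=2\int_0^\infty f(ta_k,t)\,\rd t$, Proposition~\ref{prop:ball} shows that $1/\vol_kB(a_1,\dots,a_k)$ is convex in $a_k$. By symmetry it is convex in each $a_i$ separately. Its maximum over $(\operatorname{conv}V)^k$ is therefore attained on $V^k$, and \eqref{eq:vol} follows.

Now take $a_i=\int\psi\,\rd v_i\in\operatorname{conv}V$. The Gaussian density is at least $(2\pi\mathrm{e})^{-k/2}\ge5^{-k}$ on $[-1,1]^k$. Hence $B(a_1,\dots,a_k)$ has Gaussian measure at least $20^{-k}\ge\exp(-3k)$. Apply Proposition~\ref{prop:RR} with $H=\{z:\sum_iz_iv_i(G)=0\}$. For $z\in H$ the coordinates of $\sum_iz_ia_i$ are the numbers $\sum_iz_iv_i(A)$, $A\in\Gamma$, which proves the lemma.
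\end{proof}

\begin{theorem}[Transference principle]\label{thm:main}
Let $K$ be uniformly ergodic with $(\alpha,M)$ and have stationary distribution $\pi$. Let $\varphi$ be an update function for $K$, and let $\Gamma_\delta$ be a $\delta$-cover of $\A\subseteq\mathcal{B}(G)$. Then for every $x_0\in G$ and $n\in\NN$ there is a driver sequence $u_1,\dots,u_n$ such that, with $N=n/(2\tau)$,
\[
D^*_{\A,\pi}(P_n)\le C\sum_{j\ge0:\ 2^j\le|\Gamma_\delta|}\frac{2^j\,e(2^j,\Gamma_\delta)}{N+2^j}+\delta .
\]
The constant $C$ is absolute.
\end{theorem}

\begin{proof}
Write $\Gamma=\Gamma_\delta$ and $m=|\Gamma|$. By \eqref{eq:cover} it suffices to bound $D^*_{\Gamma,\pi}(P_n)$, which vanishes if $\Gamma\subseteq\{\emptyset,G\}$. Otherwise the term $j=0$ is at least $1/(2N+2)$. We may thus assume $N\ge1$, and an additional term $C/N$ is harmless.

For $k<2(m+1)$, Lemma~\ref{lem:vol} applied to $v_i/w$ gives \eqref{eq:concl} with $\eta=1$ and $g(k)=Ck\,e(k,\Gamma)$. For $k\ge2(m+1)$, intersect $[-1,1]^k$ with the subspace on which $\sum_iz_iv_i(A)=0$ for all $A\in\Gamma\cup\{G\}$. A vertex of this polytope has at least $k-m-1\ge k/2$ coordinates in $\{-1,1\}$, so we can take $g(k)=0$. Hence $\Gamma$ is $(1,g,E)$-balanced for every $E$, and Proposition~\ref{prop:round} gives
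\[
D^*_{\Gamma,\pi}(P_n)\le\frac CN+C\sum_{k\in\mathcal{D},\ k<4m}\frac{k\,e(k,\Gamma)}{N+k}.
\]
It remains to use $e(k,\Gamma)\le e(k/4,\Gamma)$ and put $2^j=k/4$.
\end{proof}

\begin{corollary}\label{cor:spencer}
Under the assumptions of Theorem~\ref{thm:main} there is a driver sequence with
\[
D^*_{\A,\pi}(P_n)\le C\sqrt{\frac1N\log\Big(1+\frac{|\Gamma_\delta|}N\Big)}+\delta .
\]
\end{corollary}

\begin{proof}
Let $m=|\Gamma_\delta|\ge1$. We may assume $N\ge1$. The function $\omega(p)=\sqrt{p\log(1+m/p)}$ increases, and $\omega(p)/\sqrt p$ decreases. By Spencer's theorem, $m+1$ sets have combinatorial discrepancy at most $C\sqrt{p\log(2m/p)}$ on $p\le m$ points, and at most $C\sqrt m$ on any number of points; see \cite{Sp} and \cite[Chapter~4]{Ma99}. Thus $\disc(p,\Gamma_\delta\cup\{G\})\le C\omega(p)$, and Lemma~\ref{lem:half} gives $k\,e(k,\Gamma_\delta)\le C\omega(k)$.

The terms with $2^j>N$ in Theorem~\ref{thm:main} sum to at most $C\omega(N)/N$. For $k\le N'=\min\{N,m\}$ we have $\log(1+m/k)\le\log(1+m/N')+\log(N'/k)$, and $\log(1+m/N')\ge\log2$. Hence $\sum_{2^j\le N'}\omega(2^j)\le C\omega(N')\le C\omega(N)$, which bounds the remaining terms.
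\end{proof}

\begin{corollary}\label{cor:rate}
Let $K$, $\varphi$ and $x_0$ be as in Theorem~\ref{thm:main}. Suppose that for every $\delta>0$ the family $\A$ has a $\delta$-cover contained in a fixed family $\A'$. Suppose also that $e(k,\A')\le a\,k^{-\gamma}\log^\beta(2k)$ for all $k$, where $a>0$, $0<\gamma\le1$ and $\beta\ge0$. Then for $N\ge1$ there is a driver sequence with
\[
D^*_{\A,\pi}(P_n)\le C_{\gamma,\beta}\,a\cdot
\begin{cases}N^{-\gamma}\log^\beta(2N),&\gamma<1,\\ N^{-1}\log^{\beta+1}(2N),&\gamma=1.\end{cases}
\]
\end{corollary}

\begin{proof}
Take $\delta=aN^{-\gamma}$ in Theorem~\ref{thm:main} and split the sum at $2^j=N$.
\end{proof}

\begin{example}[Half-spaces]
Let $G=[0,1]^d$ with $d\ge2$, let $\pi$ be uniform, and let $\A$ consist of the intersections of $G$ with half-spaces. Discretizing normals and offsets gives $\delta$-covers inside $\A$. Matou\v{s}ek \cite{Ma95} proved $\disc(p,\A)\le C_dp^{1/2-1/(2d)}$. By Lemma~\ref{lem:half} and Corollary~\ref{cor:rate}, some driver sequence has discrepancy at most $C_dN^{-1/2-1/(2d)}$. By Alexander's theorem \cite{Al}, every $n$-point set has discrepancy at least $c_dn^{-1/2-1/(2d)}$. So \emph{every} uniformly ergodic chain with this target has optimal discrepancy of exact order $n^{-1/2-1/(2d)}$.
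\end{example}

\begin{example}[Spherical caps]
Let $\pi$ be uniform on $\mathbb{S}^d$ with $d\ge2$, and let $\A$ be the family of caps. Covers are obtained in the same way, and $\disc(p,\A)\le C_dp^{1/2-1/(2d)}\sqrt{\log(2p)}$ by the dual shatter function bound \cite{MWW}. We obtain the bound $C_dN^{-1/2-1/(2d)}\sqrt{\log(2N)}$ for every uniformly ergodic chain. Its exponent matches Beck's lower bound \cite{Be84} for arbitrary point sets.
\end{example}

\begin{example}[Anchored boxes]\label{ex:box}
Let $\A=\{(-\infty,x)\cap G:x\in[-\infty,\infty]^d\}$. If $\pi$ is absolutely continuous, there are $\delta$-covers inside $\A$. Moreover $e(k,\A)\le C\sqrt{d/k}$; see \cite{HNWW} and \cite[Appendix~B]{DRZ}. Corollary~\ref{cor:rate} gives the bound $C\sqrt{d\tau/n}$ uniformly in the dimension, which removes the logarithm from \cite[Corollary~5]{DRZ}. For $d=1$ and arbitrary $\pi$, quantiles give $\delta$-covers in the family $\A'$ of open and closed half-lines, and they also give $e(k,\A')\le1/(2k)$. The resulting bound is $C\log(2N)/N$.
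\end{example}

\subsection{Covers of polynomial size}

The quantity $e(k,\Gamma)$ is a supremum over all targets. If only the sizes of the $\delta$-covers for $\pi$ are known, we use the measure $\Lambda$ in \eqref{eq:hyp} instead.

\begin{theorem}\label{thm:poly}
Let $K$, $\varphi$ and $x_0$ be as in Theorem~\ref{thm:main}, and let $a\ge1$ and $\kappa>0$. Suppose that for every $\delta\in(0,1]$ the family $\A$ has a $\delta$-cover with $|\Gamma_\delta|\le a\delta^{-\kappa}$. Then for every $n$ there is a driver sequence with
\[
D^*_{\A,\pi}(P_n)\le C_{a,\kappa}\,N^{-\frac12-\frac1{2\kappa+2}} .
\]
\end{theorem}

\begin{proof}
In this proof constants may depend on $a$ and $\kappa$. Assume $N\ge1$. Put $k_*=N^{\kappa/(\kappa+1)}$ and $E=L\sqrt{k_*}$, with $L\ge1$ to be chosen. Let $J\ge0$ be the largest integer with $N2^{-J}\ge\sqrt{k_*}$.

For $A\in\A$ and $0\le j\le J$ fix $A_j^\pm\in\Gamma_{2^{-j}}$ with $A_j^-\subseteq A\subseteq A_j^+$ and $\pi(A_j^+\setminus A_j^-)\le2^{-j}$. Let $\Gamma^{(j)}$ consist of all sets $A_i^\pm$ with $A\in\A$ and $i\le j$, and let $\Gamma=\Gamma^{(J)}$. Then $|\Gamma^{(j)}|\le a'2^{\kappa j}$ with $a'=a/(1-2^{-\kappa})$.

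For $j\ge1$ we assign to each $S\in\Gamma^{(j)}$ a parent $S'\in\Gamma^{(j-1)}$. If $S\in\Gamma^{(j-1)}$, let $S'=S$. Otherwise $S=A_j^\pm$ for some $A$, and we let $S'=A_{j-1}^-$. In that case $S\triangle S'\subseteq(A_j^+\setminus A_j^-)\cup(A_{j-1}^+\setminus A_{j-1}^-)$.

Let $v_1,\dots,v_k$ and $\Lambda$ satisfy \eqref{eq:hyp}, and write $t(S)=(v_1(S),\dots,v_k(S))$. For $S\in\Gamma^{(j)}$ we get
\begin{equation}\label{eq:link}
\|t(S)-t(S')\|_2^2\le w\,\Lambda(S\triangle S')\le w(3N2^{-j}+4E)\le7wLN2^{-j}.
\end{equation}

Given a level $0\le j_0\le J$, put $\Theta=\max\{1,a'2^{\kappa j_0}/k\}$ and $\lambda_i^2=2\log(2\Theta\,2^{(\kappa+1)i})$. Let $B$ be the set of $z\in\R^k$ with
\begin{align*}
|\langle z,t(S)\rangle|&\le\lambda_0\|t(S)\|_2&&\text{for }S\in\Gamma^{(j_0)},\\
|\langle z,t(S)-t(S')\rangle|&\le\lambda_i\|t(S)-t(S')\|_2&&\text{for }S\in\Gamma^{(j_0+i)},\ 1\le i\le J-j_0.
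\end{align*}
At most $\Theta k2^{\kappa i}$ of these conditions involve $\lambda_i$. By \eqref{eq:sidak} and the inequality $1-x\ge\exp(-2x)$ on $[0,1/2]$, we have $\mathcal{N}_k(B)\ge\exp(-k\sum_{i\ge0}2^{-i})=\exp(-2k)$. Proposition~\ref{prop:RR} gives a partial colouring $z\in CB$ in any prescribed subspace $H$ of codimension at most $k/4$. Summing along parents and using \eqref{eq:link}, we find
\begin{equation}\label{eq:chain}
\Big\|\sum_iz_iv_i\Big\|_\Gamma\le\max_{S\in\Gamma^{(j_0)}}|\langle z,t(S)\rangle|+C\sqrt{wLN2^{-j_0}\log(2\Theta)}.
\end{equation}
The last term is absent if $j_0=J$. We now choose $j_0$ and $H$, using $N^\kappa=k_*^{\kappa+1}$.

If $k\ge8a'k_*$, let $j_0\le J$ be maximal with $a'2^{\kappa j_0}\le k/8$. Let $H$ be the orthogonal complement of $t(G)$ and of all $t(S)$ with $S\in\Gamma^{(j_0)}$. Its codimension is at most $k/8+1\le k/4$. The first term in \eqref{eq:chain} vanishes and $\Theta=1$. If $j_0<J$, then $N2^{-j_0}\le CNk^{-1/\kappa}=Ck_*(k_*/k)^{1/\kappa}$.

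If $k<8a'k_*$, let $j_0\le J$ be minimal with $N2^{-j_0}\le k$, or let $j_0=J$ if there is no such level. Let $H=t(G)^\perp$. Then $2^{j_0}\le\max\{1,2N/k\}$, so $\log(2\Theta)\le C\log(2+k_*/k)$. For the first term in \eqref{eq:chain} we use $\|t(S)\|_2\le w\sqrt k\le2\sqrt{wk}$.

Hence $\Gamma$ is $(1/2,g,E)$-balanced with
\[
g(k)=C\sqrt L\cdot\begin{cases}\sqrt{k_*}\,(k_*/k)^{1/(2\kappa)},&k\ge8a'k_*,\\ \sqrt{k\log(2+k_*/k)},&k<8a'k_*.\end{cases}
\]
We have $\sum_{k\in\mathcal{D}}g(k)\le C\sqrt{Lk_*}$ with $C$ independent of $L$. So \eqref{eq:budget} holds for a sufficiently large $L=L(a,\kappa)$. Proposition~\ref{prop:round} and \eqref{eq:cover} give
\[
D^*_{\A,\pi}(P_n)\le E/N+2^{-J}\le(L+2)\sqrt{k_*}/N=(L+2)N^{-\frac12-\frac1{2\kappa+2}}.\qedhere
\]
\end{proof}

\begin{remark}
By \cite[Theorem~1]{DRZ}, the pull-back discrepancy of a driver sequence differs from $D^*_{\A,\pi}(P_n)$ by at most $\frac1n\sum_{i\ge1}\|K^i(x_0,\cdot)-\pi\|_{\mathcal{B}(G)}$. This is at most $1/N$, since the distance to $\pi$ after $j\tau$ steps is at most $2^{-j}$. With this additional term, all our upper bounds hold for the pull-back discrepancy.
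\end{remark}

\subsection{Optimality of the bounds}

The three parts of the next theorem match Corollary~\ref{cor:spencer}, Theorem~\ref{thm:poly} and the case $d=1$ of Example~\ref{ex:box}. In part (i), note that a finite family is a $\delta$-cover of itself for every $\delta$. Part (iii) shows that the additional logarithm in Corollary~\ref{cor:rate} cannot be removed.

\begin{theorem}\label{thm:lower}
Let $0\le\alpha<1$ and $M\ge2$. In each case below there are a kernel on a countable set $G\subseteq\R$ which is uniformly ergodic with $(\alpha,M)$, an update function and a starting point, such that the stated bound holds for every driver sequence.
\begin{enumerate}[(i)]
\item Let $n\ge1$ and $m\ge2$ be given. For some family $\A$ of at most $m$ sets,
\[
D^*_{\A,\pi}(P_n)\ge c\min\bigg\{1,\sqrt{\frac1N\log\Big(1+\frac mN\Big)}\bigg\}.
\]
\item Let $\kappa>0$ be given. For some family $\A$ with $\delta$-covers of size at most $4\delta^{-\kappa}$, $0<\delta\le1$, we have $D^*_{\A,\pi}(P_n)\ge c_\kappa N^{-1/2-1/(2\kappa+2)}$ for all $n$ with $N\ge1$.
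\item Let $\tau\ge18$. For $\A=\{(-\infty,x)\cap G:x\in\R\}$ we have $D^*_{\A,\pi}(P_n)\ge c(\log N)/N$ for all $n$ with $N\ge C$.
\end{enumerate}
\end{theorem}

Part (iii) uses the three permutations of Newman and Nikolov \cite{NN}; see also \cite{NNN}. For $j\in\Z_3$ let $\prec_j$ be the lexicographic order on $\Z_3^r$ in which the digits are ordered $j,j+1,j+2$. We need their theorem for arbitrary odd values, and give their induction in this form in Appendix~\ref{app:perm}.

\begin{lemma}\label{lem:perm}
If $\chi\colon\Z_3^r\to\Z$ takes only odd values, then $|\sum_{i\in S}\chi(i)|\ge r/3$ for some initial segment $S$ of one of the orders $\prec_0,\prec_1,\prec_2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{A chain with forced runs.} Let $1\le b\le\lceil\tau/6\rceil$ be an integer. Let $I$ be a countable set of labels with $0\notin I$, and let $\theta_i>0$, $i\in I$, have sum $\theta\le1/3$. Choose $p\in(0,1/b]$ with $bp(1-p)^{b-1}=\theta$. This is possible because the left side exceeds $1/3$ at $p=1/b$.

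Let the letters $\xi_t$ be independent, equal to $i\in I$ with probability $p\theta_i/\theta$, and equal to $0$ otherwise. The state at time $t$ is the word $(\xi_{t-2b+2},\dots,\xi_t)$. The update function deletes the oldest letter and appends a letter generated from $u\in[0,1]$. We start from the zero word, and we identify the countably many states with distinct real numbers.

The stationary distribution $\pi$ is the product measure, and $K^t(x,\cdot)=\pi$ for $t\ge2b-1$. If $b\ge2$, then $\alpha^{\tau-1}>1/(4M)\ge M^{-3}$. So $M\alpha^t\ge1$ for all $t\le2b-2\le(\tau-1)/3$. Hence the chain is uniformly ergodic with $(\alpha,M)$.

A \emph{run} with label $i$ begins at time $t$ if $\xi_t=i$ and the preceding $b-1$ letters are zero. It occupies the times $t,\dots,t+b-1$. Runs are disjoint. The state determines whether the current time lies in a run, and if so, the label and the position in the run. Let $G_i$ be the set of states in a run with label $i$. Each position has probability $\theta_i/b$, so $\pi(G_i)=\theta_i$.

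Put $T=n/b$. For a given driver sequence let $b\zeta_i$ be the number of points of $P_n$ in $G_i$. Only the last run can be incomplete. So all but at most one of the $\zeta_i$ are integers, and $\sum_i\lceil\zeta_i\rceil\le\lceil T\rceil$. For $S\subseteq I$ the local discrepancy of $G_S=\bigcup_{i\in S}G_i$ is
\begin{equation}\label{eq:local}
\frac1T\sum_{i\in S}(\zeta_i-T\theta_i).
\end{equation}

Consider a group of $k\ge2$ labels, with $k$ a power of two, on which $T\theta_i=\vartheta\le1/2$. Let $\mathbf{H}$ be a Hadamard matrix of order $k$ whose first row consists of ones. Let $S_j$ be the set of labels at which row $j$ equals $1$, and call the $G_{S_j}$ the \emph{Hadamard sets} of the group. The vector $y=(\zeta_i-\vartheta)_i$ satisfies
\[
\|\mathbf{H}y\|_\infty\ge\|y\|_2\ge\vartheta\sqrt{k-1},\qquad(\mathbf{H}y)_j=2\sum_{i\in S_j}y_i-\sum_{i\in S_1}y_i.
\]
If $\A$ contains the Hadamard sets, then \eqref{eq:local} gives
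\begin{equation}\label{eq:had}
D^*_{\A,\pi}(P_n)\ge\frac{\vartheta\sqrt{k-1}}{3T}.
\end{equation}

\emph{Part (i).} Take $b=\min\{n,\lceil\tau/6\rceil\}$, so that $1\le T\le12\max\{1,N\}$. It suffices to prove the bound with $T$ in place of $N$. Let $C_1$ be a large absolute constant.

Suppose that $T\le C_1$ or $m\le C_1T$. Let $k$ be the largest power of two not exceeding $\min\{m,2T\}$, and take $k$ labels with $\theta_i=1/(6T)$. Then \eqref{eq:had} gives the lower bound $c\sqrt{\min\{m,T\}}/T$, which has the required order.

Now let $T>C_1$ and $m>C_1T$. Take $k=2\lceil T\rceil$ labels with $\theta_i=1/(3k)$, so that $T\theta_i\ge1/12$. The vector $(\lceil\zeta_i\rceil)_i$ has at most $4^k$ possible values, each with at least $k/2$ zero entries. Let $Y$ be binomial with parameters $k/2$ and $1/2$. By the standard lower bound for binomial tails, there is an absolute $c_1>0$ with
\[
\mathbb{P}\big[Y-k/4\ge c_1\sqrt{Lk}\,\big]\ge c_1\exp(-L)\qquad\text{for }0\le L\le k.
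\]
Fix one possible vector, and let $S$ be a uniformly random subset of $I$. Condition on $S$ outside $k/2$ of the zero entries. Then $\sum_{i\in S}(\lceil\zeta_i\rceil-T\theta_i)$ is distributed as a constant minus $\frac{T}{3k}(Y-k/4)$. Since $Y-k/4$ is symmetric, the modulus of this sum is at least $c_1\sqrt{Lk}/12$ with probability at least $c_1\exp(-L)$.

Take $L=\min\{k,\log(c_1m/(2k))\}$ and $m$ independent sets $S$. The probability that all of them fail for some possible vector is at most $4^k\exp(-2k)<1$. Hence there is a family $\A$ of at most $m$ sets $G_S$ such that every driver sequence satisfies
\[
T\,D^*_{\A,\pi}(P_n)\ge c_1\sqrt{Lk}/12-1.
\]
For large $C_1$ we have $L\ge\min\{T,\frac12\log(1+m/T)\}\ge1$, and the right side is at least $c\sqrt{LT}$. This proves (i).

\emph{Part (ii).} Take $b=\lceil\tau/6\rceil$, so that $2N\le T\le12N$. For each $j\ge1$ take a group of $2^j$ labels with
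\[
\theta_i=\tfrac13(1-2^{-1/\kappa})\,2^{-j(1+1/\kappa)}.
\]
Let $U_j$ be the union of the $G_i$ over the groups $j,j+1,\dots$. Then $\pi(U_j)=2^{-j/\kappa}/3$. Let $\A$ consist of $\emptyset$, the sets $U_j$ and the Hadamard sets of all groups.

Given $\delta\in(0,1]$, let $J\ge1$ be minimal with $2^{-J/\kappa}\le\delta$. The sets $\emptyset,U_1,\dots,U_J$ and the Hadamard sets of the groups $j<J$ form a $\delta$-cover, since every other member of $\A$ lies in $U_J$. Its size is at most $2^{J+1}\le4\delta^{-\kappa}$.

For $N\ge1$ choose the least $j\ge1$ with $2^{j(1+1/\kappa)}\ge T$. On this group $c_\kappa\le T\theta_i\le1/3$. So \eqref{eq:had} gives a lower bound of order $T^{\kappa/(2\kappa+2)-1}$, which proves (ii).

\emph{Part (iii).} Take $b=3\lfloor\tau/18\rfloor$, so that $12N\le T\le24N$. For every $r\ge5$ and $1\le l\le3^{r+3}$, take a copy of $\Z_3^r$ as a group of labels, with $\theta_i=l\,3^{-4r-3}$. The total mass is at most $\sum_{r\ge5}3^{r+3}\,3^r\,3^{-3r}=1/6$.

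Split $G_i$ into $G_{i,0},G_{i,1},G_{i,2}$ according to the third of the run in which the state lies. Place the states in $\R$ so that each $G_{i,j}$ has a half-open unit interval to itself. For each group and each $j$, let these intervals be consecutive and ordered by $\prec_j$.

Let $27^r\le T<27^{r+1}$ with $r\ge5$. The numbers $Tl\,3^{-4r-3}$ are the first $3^{r+3}$ multiples of a number less than $3^{-r}$, and the largest is at least $1$. So on one of the groups $|T\theta_i-1/2|\le3^{-r}$. Apply Lemma~\ref{lem:perm} to $\chi(i)=2\lceil\zeta_i\rceil-1$ on this group. We obtain $j$ and an initial segment $S$ of $\prec_j$ with $|\sum_{i\in S}(\lceil\zeta_i\rceil-1/2)|\ge r/6$.

The local discrepancy of $\bigcup_{i\in S}G_{i,j}$, multiplied by $3T$, differs from this sum by at most $2$. Indeed, the incomplete run contributes at most $1$, and so does replacing $T\theta_i$ by $1/2$. This union is a difference of two nested members of $\A$. Therefore $D^*_{\A,\pi}(P_n)\ge(r/6-2)/(6T)$, which proves (iii).
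\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:half}}\label{app:half}

Let $\mu$ be finitely supported, and put $t_y=k\mu(\{y\})$. By approximation within the same support, we may assume that all $t_y$ lie in $2^{-J}\Z$ for some $J$. We perform the following step for $j=J,\dots,1$.

The weights are nonnegative, lie in $2^{-j}\Z$ and have sum $k$. So the number of points $y$ for which $2^jt_y$ is odd is even and at most $2^jk$. Colour these points with discrepancy at most $\Delta_j=\disc(2^jk,\Gamma\cup\{G\})$ on $\Gamma\cup\{G\}$. Changing at most $\Delta_j/2$ signs gives a colouring $\chi$ with sum zero and discrepancy at most $2\Delta_j$. Add $2^{-j}\chi(y)$ to their weights.

The new weights are nonnegative, lie in $2^{-j+1}\Z$ and have sum $k$. The weight of each $A\in\Gamma$ has changed by at most $2^{1-j}\Delta_j$. After the last step the weights are integers, and they define the required $k$ points. \qed

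\section{Proof of Lemma~\ref{lem:minor}}\label{app:minor}

Let $f(x,\cdot)$ be the density with respect to $\pi$ of the minimum of the measures $K^\tau(x,\cdot)$ and $\pi$. Since $\mathcal{B}(G)$ is countably generated, $f\colon G^2\to[0,1]$ can be chosen jointly measurable. For every $x$ we have $\int f(x,z)\,\pi(\rd z)\ge3/4$. The inequality $ab\ge a+b-1$ on $[0,1]^2$ gives
\[
\int f(x,z)f(z,y)\,\pi(\rd z)\ge\max\Big\{0,\int f(z,y)\,\pi(\rd z)-\frac14\Big\}=:f_0(y).
\]
Hence $K^{2\tau}(x,\rd y)\ge f_0(y)\,\pi(\rd y)$ for all $x$, and $\int f_0\,\rd\pi\ge1/2$. Let $\nu$ be the normalization of $f_0\pi$, and put $R(x,\cdot)=2K^{2\tau}(x,\cdot)-\nu$. \qed

\section{Proof of Lemma~\ref{lem:perm}}\label{app:perm}

Let $\Sigma$ be the sum of all values of $\chi$, which is odd. For each of the three orders take the largest sum of $\chi$ over an initial segment, possibly empty. Let $\Omega$ be the total of these three maxima. We show by induction on $r$ that
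\[
\Omega\ge r+2+\Sigma+\min\{0,\Sigma\}.
\]
For $r=0$ this follows from $\Omega=3\max\{0,\Sigma\}$ and $|\Sigma|\ge1$.

For $r\ge1$ let $\Sigma_i$ be the sum of $\chi$ over the block of words with first digit $i\in\Z_3$. Block $i$ comes first in $\prec_i$. It follows block $i-1$ in $\prec_{i-1}$, and it follows both other blocks in $\prec_{i+1}$. The induction hypothesis for block $i$ gives
\[
\Omega\ge2\Sigma_{i-1}+\Sigma_{i+1}+r+1+\Sigma_i+\min\{0,\Sigma_i\}=r+1+\Sigma+\big(\Sigma_{i-1}+\min\{0,\Sigma_i\}\big).
\]
If two block sums are positive, choose $i$ with $\Sigma_{i-1},\Sigma_i\ge1$. The bracket is then at least $1$. Otherwise choose $i$ with $\Sigma_i,\Sigma_{i+1}\le-1$. The bracket then equals $\Sigma-\Sigma_{i+1}\ge\Sigma+1$. This completes the induction.

Replacing $\chi$ by $-\chi$ if necessary, we have $\Sigma\ge1$. Then one of the three maxima is at least $r/3$. \qed

\end{document}
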